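# Participation Maximization Beyond the Value-Oracle Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the participation maximization problem of Sun et al., a forum shows $B$ of its $m$ threads in each user's sidebar, with the goal of maximizing the expected number of participants. They proved that the objective is submodular and that the problem is NP-hard. For small $p=B/m$, the best known approximation ratio is $1-1/e+(\frac12+o(1))p/e$. For $B=1$ this is optimal among algorithms for general submodular utilities given by value oracles.

We show that forums admit a better ratio. For fixed $m$ and $B$, we give a randomized polynomial-time algorithm with ratio $1-1/e+(\kappa_B-o(1))p/e$ as $p\to0$. Here $\kappa_B>1/2$ for every $B$, and $\kappa_B\ge 3/2-3.2/B$. Assuming the Unique Games Conjecture, it is NP-hard to exceed the coefficient $3/2-1/(4B+4)+o(1)$. Under that conjecture the optimal coefficient is therefore $3/2-\Theta(1/B)+o(1)$. A second algorithm strictly beats the known ratio $1-(1-p)^{1/p}$ for every fixed $1\le B<m$. The case $B=1$ of these results covers social welfare maximization with explicit coverage utilities.

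### Keywords

participation maximization, social welfare maximization, coverage functions, semidefinite programming, hardness of approximation.

## 1. INTRODUCTION

A post in an online forum can prompt other users to post. A forum can use this effect by choosing which threads to show to whom. Sun et al. [24] formalized the choice as *participation maximization*: each user has a sidebar with room for $B$ of the $m$ threads, and the forum maximizes the expected total number of participants.

They proved two theorems. First, the number of participants in a thread is a monotone submodular function of the set of users who are shown it. Second, the problem is NP-hard even with two threads. The first theorem makes general algorithms for submodular welfare available. These give ratio $1-1/e$ [25] and, with $p=B/m$, the sharper ratio [9]

$$1-(1-p)^{1/p}=1-\frac1e+\frac12\cdot\frac pe+O(p^2).$$

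For $B=1$, no algorithm with polynomially many value queries does better on general submodular utilities [18]. The second theorem does not say whether forums are equally hard.

We show that they are easier, and we measure by how much. The leading term $1-1/e$ cannot be improved, so we write a ratio as $1-1/e+\kappa p/e$ and study the coefficient $\kappa$ as $p\to0$. Table 1 shows our bounds.

**Table 1: The coefficient $\kappa$ as $p\to0$**

| Sidebar size $B$ | 1 | 2 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Previous algorithms | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Our algorithm | 0.693 | 0.596 | 0.904 | 1.180 | 1.468 | 1.5 |
| Our hardness bound (Unique Games) | 1.375 | 1.417 | 1.459 | 1.478 | 1.498 | 1.5 |

The algorithm multiplies the fractional values of a semidefinite program (SDP) by correlated log-normal weights. Users who reach the same audience then tend to see different threads. The weights must be corrected to fit each sidebar, and the correction costs $O(1/B)$ in the coefficient. Our hardness proof shows that a loss of this order is necessary.

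Our contributions, all for fixed $m$ and $B$, are the following.

*(i)* For small $p$, we improve the coefficient for every $B$, reaching $3/2-O(1/B)$ (Theorem 3).

*(ii)* For small $p$ and under the Unique Games Conjecture, we strengthen NP-hardness to hardness of approximation with coefficient $3/2-\Omega(1/B)$ (Theorem 2).

*(iii)* For every $1\le B<m$, with no assumption that $p$ is small, we strictly beat $1-(1-p)^{1/p}$ and its linear programming refinement (Theorem 4).

## 2. RELATED WORK

**Social welfare maximization.** Vondrák [25] obtained $1-1/e$ for submodular utilities. Feldman, Naor and Schwartz [9] obtained $1-(1-p)^{1/p}$ for constraints of density $p$. For $B=1$ this matches the value-query bound of Mirrokni, Schapira and Vondrák [18]. Khot et al. [16] proved that $1-1/e$ is NP-hard to beat for coverage utilities when the number of players is unrestricted. Demand queries allow better ratios [8], but answering them is NP-hard for coverage functions.

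**Coverage versus general submodular functions.** The closest work is by Filmus, Schwartz and Smal [10], who study choosing a fraction $p$ of the sets in a set system. They give a linear programming ratio, recalled in Section 4.1. They beat it by semidefinite programming at $p=1/2$, and give conditional numerical evidence for $p>1/2$. Our problem with $m=2$ and $B=1$ reduces to MAX SAT, where ratios above $3/4$ have long been known [11]. We know of no earlier improvement of $1-(1-1/m)^m$ for explicit coverage utilities with $m\ge3$.

**Rounding and hardness techniques.** Turning Gaussian projections into rounding probabilities is the idea of Feige and Langberg [6]. Adamczyk, Ueltzen and Vondrák [1] analyze Gaussian rounding for submodular functions by comparison with equicorrelated Gaussians, a step that we also use.

Our hardness proof applies Raghavendra's theorem [21] to a geometric gap instance in the style of [7], with a repair step in the spirit of [22]. The use of pairwise independence follows Austrin and Mossel [2]. Local distributions that satisfy either one literal or all literals also appear in the MAX SAT constructions of Halperin and Zwick [12] and of Brakensiek et al. [3].

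## 3. USER POSTING MODEL

We use the model of [24]. The users form a directed graph with influence probabilities $w_{u,v}$. A virtual user $\tau$ opens every thread at slot $0$.

At slot $t\ge1$, each user $v$ who has not posted in a thread visits it independently with probability $\delta_t$. She reads the posts from earlier slots that she has not yet read. A post by $u$ makes her post with probability $w_{u,v}$, independently of everything else. The input lists finitely many $\delta_t$, and all later ones are zero.

Sidebars act at one slot $s$. If thread $j$ is in a user's sidebar, her probability of visiting it at slot $s$ becomes $\delta^*\ge\delta_s$. The posts made before slot $s$, with their slots, are part of the input. Expectations are conditional on this history.

## 4. PARTICIPATION MAXIMIZATION AS A COVERAGE PROBLEM

### 4.1 Problem formulation

An allocation gives each user $u$ a set $A_u\subseteq[m]$ of size $B$. Let $S_j=\{u:j\in A_u\}$, and let $\mathrm{InfUser}^j(S_j)$ be the expected number of participants in thread $j$. The goal is to maximize $\sum_j\mathrm{InfUser}^j(S_j)$. Our results hold whether or not users who posted before slot $s$ are counted. Throughout, $1\le B<m$ are fixed, $p=B/m$, and the ratios of randomized algorithms hold in expectation.

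**Comparison with social welfare maximization.** A *clause* is a pair $(j,R)$, where $j$ is a thread and $R$ is a nonempty set of users. It is *covered* if $S_j\cap R\ne\emptyset$, and *missed* otherwise. In *clause allocation* we are given clauses with nonnegative weights and maximize the covered weight. For $B=1$ this is welfare maximization with explicit coverage utilities.

**Comparison with linear programming.** The rounding of [10] carries over to clause allocation and has ratio

$$\alpha_{\rm LP}(p)=\max_{0\le c\le1}\ \inf_{k\in\{1,2,\dots\}}\Big[1-\big(1-(1-c)p-c/k\big)^k\Big].\tag{1}$$

This function is nondecreasing. It is at least $1-(1-p)^{1/p}$, with equality when $1/p$ is an integer [10]. Its coefficient is therefore also $1/2$.

### 4.2 Coverage structure of $\mathrm{InfUser}^j(\cdot)$

**Theorem 1.** *Let $\eta>0$. A polynomial-time $\alpha$-approximation for clause allocation gives a randomized polynomial-time $(\alpha-\eta)$-approximation for participation maximization with the same $m$ and $B$. If ratio $\alpha$ is NP-hard for clause allocation, then ratio $\alpha+\eta$ is NP-hard for participation maximization.*

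PROOF. (Outline). The first part samples the live-edge representation of [15, 24]. The second uses the history to restrict each clause to its own thread. Appendix A has the details. □

## 5. THREAD ALLOCATION ALGORITHMS

We begin with the limit on what an algorithm can achieve. A proof of the Unique Games Conjecture has been announced [19], but we keep it as an explicit hypothesis.

**Theorem 2.** *Assume the Unique Games Conjecture. For every $\eta>0$ there is $p_0>0$ such that, for all fixed $m,B$ with $p\le p_0$, it is NP-hard to approximate participation maximization within*

$$1-\frac1e+\Big(\frac32-\frac1{4B+4}+\eta\Big)\frac pe.$$

PROOF. (Outline). We mix two kinds of clauses. The first kind rewards a rounding that follows the SDP vectors closely. Because sidebars have a fixed size, such a rounding creates fluctuations, which the second kind penalizes. The two effects cancel in the mixture. The full proof is in Appendix B. □

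**The semidefinite relaxation.** We use the basic SDP of [21]. It has a unit vector $\mathbf v_0$ and, for each user $u$, mutually orthogonal vectors $\mathbf v_{u,A}$ that sum to $\mathbf v_0$. Here $A$ ranges over the $B$-subsets of $[m]$. Each clause $(j,R)$ has a *local distribution* of $(A_u)_{u\in R}$ satisfying

$$\Pr[A_u=A,\ A_v=A']=\langle\mathbf v_{u,A},\mathbf v_{v,A'}\rangle\qquad(u,v\in R).$$

The value $z$ of a clause is its local probability of being covered. The SDP maximizes the weighted sum of these values.

Our algorithms keep local distributions only for *short* clauses, those with $|R|\le k_0$ for a constant $k_0$. Long clauses get $z=1$. This is a relaxation of polynomial size. As usual, we ignore the arbitrarily small numerical error in solving it.

Put $\mathbf v_{uj}=\sum_{A\ni j}\mathbf v_{u,A}$ and $x_{uj}=\|\mathbf v_{uj}\|^2$. For a standard Gaussian vector $\mathbf G$, put $\xi_{uj}=\langle\mathbf G,\mathbf v_{uj}-x_{uj}\mathbf v_0\rangle$. Then

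$$\sum_jx_{uj}=B,\qquad\sum_j\xi_{uj}=0,\qquad\operatorname{Cov}(\xi_{ui},\xi_{vj})=\langle\mathbf v_{ui},\mathbf v_{vj}\rangle-x_{ui}x_{vj}.$$

Numbers in $[0,1]$ with sum at most $B$ are always the marginals of a random set of size at most $B$. To draw one, lay intervals of these lengths end to end and take those hit by a uniformly shifted integer lattice.

**Log-normal allocation.** Fix a small $\varepsilon>0$ and let $\theta=1-\varepsilon$. The parameters are as follows, where $a=\theta^2\lambda$ and $K=\theta^2(e^\lambda-1)$.

| | $\lambda$ | $t_0$ | $\gamma$ |
|---|---|---|---|
| $B=1$ | $\ln2$ | $5.8$ | $2a-K$ |
| $B\ge2$ | $\min(2,\ln B)$ | $12$ | $a-K/B$ |

Let $\kappa=(1+\gamma)/2-\varepsilon$. If $B=1$, all threads use the same $\mathbf G$ to define $\xi_{uj}$. If $B\ge2$, each thread uses an independent copy. With further independent standard Gaussians $\zeta_{uj}$, set

$$g_{uj}=(\xi_{uj}+x_{uj}\zeta_{uj})/\sqrt{x_{uj}},$$

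or $g_{uj}=\zeta_{uj}$ if $x_{uj}=0$. Each $g_{uj}$ is a standard Gaussian.

Call $(u,j)$ *light* if $x_{uj}\le t_0p$, and *heavy* otherwise. For light pairs define

$$h_{uj}=\sqrt{x_{uj}/p},\qquad H_{uj}=\theta\big(e^{\sqrt\lambda g_{uj}-\lambda/2}-1\big),\qquad H^\circ_{uj}=\sqrt a\,g_{uj}.$$

Thus $H^\circ$ is the linear part of $H$. For heavy pairs all three quantities are zero. Let $D_u=\frac1B\sum_jx_{uj}H_{uj}$, and define $D_u^\circ$ in the same way from $H^\circ$. Writing $x=x_{uj}$ and $h=h_{uj}$, put

$$I_{uj}=x\Big[1+\kappa p+ap(\tfrac12-h)+\tfrac12\operatorname{Var}D_u+\tfrac12\mathbf 1_{B=1}\big(ap(h-1)^2+\operatorname{Var}D^\circ_u\big)+\sqrt p\,x\Big],\tag{2}$$

$$P_{uj}=1-e^{-I_{uj}}+x(H_{uj}-D_u).\tag{3}$$

The last term of (3) has mean zero and sums to zero over $j$. The deterministic corrections in (2) offset the second-order effects of this term.

**Algorithm 1** Log-Normal Allocation

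1. Solve the SDP with $k_0=\lfloor p^{-4}\rfloor$. Draw the Gaussians and compute (3).
2. Independently for each user with $|D_u|\le p^{1/3}$, draw at most $B$ threads with marginals $\min(1,P_{uj})$.
3. Fill all unused sidebar positions arbitrarily.
4. Independently for each user, with probability $p^2$, replace her sidebar by a uniformly random one.

**Theorem 3.** *Let*

$$\kappa_1=\ln2,\qquad\kappa_B=\tfrac12\big(\ln B+\tfrac1B\big)\ \ (2\le B\le7),\qquad\kappa_B=\frac32-\frac{e^2-1}{2B}\ \ (B\ge8).$$

*For every $\eta>0$ there is $p_0>0$ such that, for all fixed $m,B$ with $p\le p_0$, participation maximization has a randomized polynomial-time algorithm with ratio at least $1-1/e+(\kappa_B-\eta)p/e$.*

PROOF. (Outline). A per-user inequality shows that (3) respects the budget. An inequality for log-normal variables leaves constant slack on a clause unless its local distribution covers it almost exactly once. A second-order expansion handles the remaining clauses. The full proof is in Appendix C. □

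**Every number of threads.** A small linear perturbation of the rounding in [10] gives a gain at every density.

**Theorem 4.** *For every fixed $1\le B<m$ there is $\eta>0$ such that participation maximization has a randomized polynomial-time algorithm with ratio $\alpha_{\rm LP}(p)+\eta$.*

PROOF. (Outline). Whenever (1) is tight on a clause with at least two users, these users are negatively correlated in the SDP. The perturbation gains on all such clauses. See Appendix D. □

## 6. DISCUSSION AND CONCLUSION

### 6.1 Discussion

The improvement concerns the second-order term of the ratio. For a fixed $B$, our two coefficients differ by $O(1/B)$, and we do not determine the exact value. The SDP has size exponential in a polynomial of $m$. The results are therefore statements about approximability, and we make no claim about performance on real forum data.

### 6.2 Conclusion

Submodularity alone does not determine how well participation can be maximized. Under the Unique Games Conjecture, the best polynomial-time ratio for fixed $m,B$ is $1-1/e+(3/2-\Theta(1/B)+o(1))p/e$ as $p\to0$, unless NP has randomized polynomial-time algorithms. For large sidebars, the gain over $1-1/e$ is asymptotically three times the previously known gain.

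## 7. REFERENCES

[1] M. Adamczyk, R. Ueltzen, and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.

[3] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP. arXiv:2611.38240, 2026.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

[6] U. Feige and M. Langberg. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.

[7] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms*, 2002.

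[8] U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.

[9] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proc. of FOCS*, 2011.

[10] Y. Filmus, R. Schwartz, and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. In *Proc. of IPCO*, 2025. arXiv:2411.05553.

[11] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

[12] E. Halperin and U. Zwick. Approximation algorithms for MAX 4-SAT and rounding procedures for semidefinite programs. *J. Algorithms*, 2001.

[13] D. Hunter. An upper bound for the probability of a union. *J. Appl. Probab.*, 1976.

[14] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.*, 1986.

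[15] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. of KDD*, 2003.

[16] S. Khot, R. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica*, 2008.

[17] E. G. Kounias. Bounds for the probability of a union, with applications. *Ann. Math. Statist.*, 1968.

[18] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proc. of EC*, 2008.

[19] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[21] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proc. of STOC*, 2008.

[22] P. Raghavendra and D. Steurer. How to round any CSP. In *Proc. of FOCS*, 2009.

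[23] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 1962.

[24] T. Sun, W. Chen, Z. Liu, Y. Wang, X. Sun, M. Zhang, and C.-Y. Lin. Participation maximization based on social influence in online discussion forums. Technical Report MSR-TR-2010-142, 2010. Also in *Proc. of ICWSM*, 2011.

[25] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proc. of STOC*, 2008.

# APPENDIX

We use five standard facts. Here $g$ is a standard Gaussian vector, $\|\cdot\|_r$ is the $L^r$ norm, and $C_r$ depends only on $r$.

- **(G1)** If $X_t$ is a centered Gaussian with covariance $\Sigma(t)$ and $f$ is smooth with bounded derivatives, then $\frac d{dt}\mathbb Ef(X_t)=\frac12\sum_{i,k}\Sigma'_{ik}(t)\,\mathbb E\,\partial_i\partial_kf(X_t)$. So if the mixed second derivatives are nonnegative, raising off-diagonal covariances cannot lower $\mathbb Ef$ [23, 14].
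- **(G2)** For smooth $f$ and $r\ge2$, $\|f(g)-\mathbb Ef(g)\|_r\le C_r\||\nabla f(g)|\|_r$ [20].
- **(G3)** For a symmetric matrix $N$, the variable $Q_N(g)=g^TNg-\operatorname{tr}N$ has variance $2\|N\|_{HS}^2$ and $L^r$ norm at most $C_r\|N\|_{HS}$.
- **(G4)** If standard Gaussian vectors $X_1,\dots,X_\ell$ are jointly Gaussian with covariance $\preceq qI$, then $\mathbb E\prod_if_i(X_i)\le\prod_i\|f_i(X_i)\|_q$ for all $f_i\ge0$ [5].
- **(G5)** A density $e^{-V}$ on $\mathbb R$ with $V''\ge1/\sigma^2$ has variance at most $\sigma^2$ [4].

In Appendices B and C, asymptotic notation refers to $p\to0$. It is uniform in $B$, the instance and the dimension. It may depend on $\varepsilon$ and on the order of a moment. Angle brackets around a single expression denote its average over the threads $j$.

## A. PROOF OF THEOREM 1

**From forums to clauses.** Fix a thread $j$. Each edge is tried at most once, so we may declare it live or dead in advance.

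Given the history, the users who have not posted have independent states. The last visit $\ell<s$ of such a user $v$ has probability proportional to

$$\delta_\ell\prod_{\ell<t<s}(1-\delta_t)\prod_{u\text{ posted before slot }\ell}(1-w_{u,v}),$$

where $\ell=0$ means no visit and $\delta_0=1$. Given $\ell$, the edges in the last product are dead, and the other edges into $v$ have their original distribution. Also draw all ordinary visits from slot $s$ on. Finally, give each user a *bonus* with probability $(\delta^*-\delta_s)/(1-\delta_s)$, or $0$ if $\delta_s=1$. A bonus causes a visit at slot $s$ if the user is in $S_j$.

A new user $v$ posts exactly when some live path leads to her from an earlier poster or $\tau$, through new users who visit at strictly increasing slots $\ge s$. Only the first new user on the path can use slot $s$. So for fixed random choices, $v$ posts always, never, or exactly when $S_j$ meets a set $R$ that is computable in polynomial time. Hence $\mathrm{InfUser}^j$ is a nonnegative constant plus a weighted sum of clauses.

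It remains to sample these clauses. Let $\mathcal E_j$ be the event that some new user posts when everyone is shown $j$. This is a union of independent events, one for each new user: she has a live edge from an earlier poster or $\tau$, and she has a visit or a bonus. We can therefore compute $\pi_j=\Pr[\mathcal E_j]$. We can also sample conditionally on $\mathcal E_j$, by first choosing the first user whose event occurs.

Outside $\mathcal E_j$ nobody new posts, and $\mathrm{OPT}\ge\max_j\pi_j$. By Hoeffding's inequality and a union bound, polynomially many conditional samples estimate $\mathrm{InfUser}^j(S)$ within $\eta\pi_j/(4m)$ for all $j$ and $S$, with probability at least $1-\eta/2$. Running the $\alpha$-approximation on the sampled clauses gives ratio $\alpha-\eta$.

**From clauses to forums.** Normalize the total clause weight to $1$. A random allocation shows that the optimum is at least $p$. Take $s=3$, $\delta^*=1$ and $(\delta_1,\dots,\delta_5)=(\frac12,1,0,1,1)$.

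Add a user $o$, with edges of weight $1$ from $\tau$ to $o$ and from $o$ to every original user. For each clause $(j,R)$ of weight $c$, add a *gate* and $2\lceil Lc\rceil$ *leaves*. The gate has an edge of weight $\frac12$ from $\tau$, edges of weight $1$ from the users in $R$, and edges of weight $\frac12$ to its leaves.

In the history of thread $j$, the gates belonging to other threads post at slot 1, $o$ posts at slot 2, and nobody else posts. This history has positive probability. The leaves of those gates read their gate's post at slot 2 without effect, so they never post in $j$.

The gate of $(j,R)$ posts by slot 4 exactly when $S_j\cap R\neq\emptyset$. Only then can its leaves post, and each does so with probability $\frac12$. Total participation is therefore $L$ times the covered weight, plus at most $O(m)$ times the size of the clause instance. A polynomially large $L$ completes the proof. □

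## B. PROOF OF THEOREM 2

By Theorem 1 it suffices to treat clause allocation. Let $M=\lfloor m/B\rfloor$ and use only $BM$ threads. The other threads have no clauses and do not change the optimum. Since $1/M=p(1+O(p))$, we may assume $m=BM$ and $p=1/M$.

We use Raghavendra's theorem [21] in the following form. Fix finitely many predicates over a finite domain. Suppose that an instance of total weight $1$ has basic SDP value at least $c$ and optimum at most $\beta$. Then, under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish optimum at least $c-\eta$ from optimum at most $\beta+\eta$. Clauses of bounded size are such predicates, over the domain of all $B$-subsets of $[m]$.

### B.1 From Gaussian tests to gap instances

Split the threads into $B$ blocks of size $M$. Let $\Omega$ consist of the sidebars with one thread from each block, each having probability $\pi=M^{-B}$. Let $E$ be the space of mean-zero functions on $\Omega$, with the $L^2$ inner product. Define $\iota(A)\in E$ by $\langle\iota(A),\varphi\rangle=\varphi(A)$ for all $\varphi\in E$. Then $\iota(A)$ has identity covariance, and $1+\langle\iota(A),\iota(A')\rangle=\mathbf 1_{A=A'}/\pi$.

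A *test* is a distribution over finitely many pairs $(j,\nu)$, where $\nu$ is a distribution on some $\Omega^k$ with uniform marginals. Its *completeness* is the probability that some $A_u$ contains $j$. Given $d$, let $g_1,\dots,g_k\in E\otimes\mathbb R^d$ consist of $d$ independent copies of the centered Gaussian with the covariance of $(\iota(A_1),\dots,\iota(A_k))$. A *rule* is a measurable map $F:E\otimes\mathbb R^d\to[0,1]^m$ with $\sum_jF_j=B$. Its *miss probability* is $\mathbb E\prod_u(1-F_j(g_u))$.

**Lemma 1.** *Suppose that a test has completeness $c$, and that every rule, for every $d$, has miss probability at least $1-\beta$. Then for every $\eta>0$ there is a clause instance of total weight $1$ with SDP value at least $c-\eta$ and optimum at most $\beta+\eta$.*

PROOF. Mix each $\nu$ with the uniform distribution, giving the latter weight $\eta/2$. Completeness falls by at most $\eta/2$. The covariances between distinct users are multiplied by $1-\eta/2$. This amounts to replacing a rule by its average under independent Gaussian noise, which is again a rule. So we may assume that each $\nu$ has full support.

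View $g_u$ as a linear map $E\to\mathbb R^d$. As $d\to\infty$, $g_u^Tg_v/d$ converges in probability to $\mathbb E\,\iota(A_u)\iota(A_v)^T$, which is the identity for $u=v$. Take as users a fine finite net of the isometric embeddings $J:E\to\mathbb R^d$. Let $J_u$ be the net point nearest to $g_u/\sqrt d$. Form the clauses $(j,\{J_1,\dots,J_k\})$, weighted by their probabilities. Every allocation defines a rule, so it covers weight at most $\beta$.

Let $\mathbf v_0$ be a unit vector orthogonal to $\mathbb R^d$. Put $\mathbf v_{J,A}=\pi(\mathbf v_0+J\iota(A))$ for $A\in\Omega$, and zero for other sidebars. For each $J$ these vectors are orthogonal, have squared length $\pi$ on $\Omega$, and sum to $\mathbf v_0$. The discrepancies

$$\epsilon_{uv}(A,A')=\langle\mathbf v_{J_u,A},\mathbf v_{J_v,A'}\rangle-\nu(A_u=A,A_v=A')$$

have zero row and column sums. Hence $\nu+\pi^{k-2}\sum_{u<v}\epsilon_{uv}(A_u,A_v)$ has exactly the pair marginals that the SDP requires.

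For large $d$ and a fine net, the discrepancies are arbitrarily small outside an arbitrarily small weight of clauses. Where they are small, the corrected $\nu$ is a probability distribution with full support and is close to $\nu$. In particular the $J_u$ are distinct. Delete the other clauses and renormalize. □

### B.2 The two tests

Fix a small $\varepsilon>0$. Both tests choose $j$ uniformly and then choose the set $S$ of users whose sidebars contain $j$.

- **Test I** has $M+1$ users. With probability $p^2$, $S$ contains all of them. Otherwise $S$ is a uniform singleton. Draw one uniform $A\in\Omega$ with $j\notin A$. Users outside $S$ get $A$. Users in $S$ get $A$ with its thread from $j$'s block replaced by $j$.
- **Test II** has $M$ users. With probability $1-\varepsilon$, $S$ is a uniform singleton. Otherwise $S$ is drawn as in Test I and the last user is deleted. Given $S$, the sidebars are independent and uniform among those consistent with $S$.

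In Test I, each user is in $S$ with probability $p^2+(1-p^2)/(M+1)=p$, and each pair with probability $p^2$. So these events are pairwise independent. Both tests have uniform marginals and completeness at least $1-\varepsilon p$.

Let $e_j=(\mathbf 1_{j\in A}-p)/\sqrt{p(1-p)}\in E$. These unit vectors have inner product $-1/(M-1)$ within a block and $0$ across blocks. Let $g^{(j)}\in\mathbb R^d$ be the component of a standard Gaussian $g\in E\otimes\mathbb R^d$ along $e_j$.

Fix a rule $F$ and put $W_j=MF_j$. Then $0\le W_j\le M$ and $\langle W_j\rangle=1$ pointwise. Write $\mathbb E[W_j(g)g^{(j)}]=a_j\vartheta_j$, with $a_j\ge0$ and $\vartheta_j$ a unit vector. Define

$$n_j=e_j\otimes\vartheta_j,\qquad\bar w_j=\mathbb EW_j(g),\qquad\sigma_j=\mathbb E\big[W_j(g)\langle g,n_j\rangle^2\big],\qquad\sigma=\langle\sigma_j\rangle.$$

By Cauchy–Schwarz, $a_j^2\le\bar w_j\sigma_j$.

**Lemma 2.** *The miss probability in Test I is at least $\frac1e\big[1-\frac{3p}2+\frac pB(\frac\sigma2-\frac34)\big]-o(p)$.*

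PROOF. Fix $j$. Any two users are independent and identically distributed given $A$. So their cross-covariance operator $C$ on $E$ satisfies $0\preceq C\preceq I$. The blocks are independent, so $C$ preserves $E_1=\operatorname{span}\{e_i\}$ and its orthogonal complement.

On $E_1$, the operator $C$ is $0$ on $e_j$ and $1$ on the other blocks. The remaining functions of $j$'s block vanish at $j$, and on them $C=1-p$. Thus $C\preceq I$ and $C\succeq(1-p)\Pi$, where $\Pi$ projects onto $E_1\cap e_j^\perp$. We let these operators act on $E\otimes\mathbb R^d$.

We can therefore write $g_u=\sqrt{1-p}\,\Pi h+h'+h_u$. The Gaussians $h,h',h_u$ are independent, $h$ is standard, and the $h_u$ are identically distributed. Put $w_j(h)=\mathbb E[W_j(g_1)\mid h]$. By Jensen's inequality over $h'$, the miss probability for $j$ is at least $\mathbb E(1-pw_j(h))^{M+1}$.

Let $N_j=\sum_{i\ne j}n_in_i^T$ and $Y_j=Q_{N_j}(h)/(2m)$. Since $\|N_j\|_{HS}^2\le m(1+\frac1{M-1})$, fact (G3) gives

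$$\mathbb EY_j=0,\qquad\mathbb EY_j^2\le\frac{1+O(p)}{2m},\qquad\|Y_j\|_6=O(\sqrt p).$$

Gaussian regression gives $\mathbb E[Y_j\mid g_1]=Q_{(1-p)\Pi N_j\Pi}(g_1)/(2m)$. The Gram matrix of the $n_i$ has operator norm at most $2$, and $\sum_{i\ne j}|(I-\Pi)n_i|^2=1/(M-1)$. So $\|(I-\Pi)N_j\|_{HS}=O(\sqrt p)$, and

$$\big\|\mathbb E[Y_j\mid g_1]-Q_{N_j}(g_1)/(2m)\big\|_4=O\big((p\sqrt m+\sqrt p)/m\big)=O(p^{3/2}).$$

Also $\|W_j\|_{4/3}\le M^{1/4}\bar w_j^{3/4}$. By Hölder's inequality, this error contributes $O(p^{5/4})$ to $\langle\mathbb E\,w_jY_j\rangle$.

Now we use the sidebar constraint. With $N=\sum_in_in_i^T$ we have $Q_{N_j}(g)=Q_N(g)-(\langle g,n_j\rangle^2-1)$. Since $\langle W_j\rangle=1$ and $\mathbb EQ_N=0$,

$$\langle\mathbb E\,w_jY_j\rangle=-\frac{\sigma-1}{2m}+o(p).\tag{4}$$

For $y\ge0$ and real $b$, Young's inequality gives $y^{M+1}\ge(M+1)by-Mb_+^{1+p}$. Apply it with $y=1-pw_j$ and $b=(1-p)^M(1+Y_j)$. Taylor's theorem for $|Y|\le\frac12$, and a trivial bound otherwise, give

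$$(1+Y)_+^{1+p}\le1+(1+p)Y+\tfrac12p(1+p)Y^2+O(p|Y|^3+Y^6).$$

Hence $M\,\mathbb E(1+Y_j)_+^{1+p}\le M+\frac1{4m}+o(p)$. By (4), the miss probability is at least

$$(1-p)^M\Big[1-p+(1+p)\frac{\sigma-1}{2m}-\frac1{4m}\Big]-o(p).$$

To finish, use $\sigma\ge0$, $1/m=p/B$, $(1-p)^M=\frac1e(1-\frac p2+O(p^2))$, and $(1+p)(1-p)^M\ge1/e$ for small $p$. □

**Lemma 3.** *The miss probability in Test II is at least $\frac1e\big[1-\frac p2-\frac{p\sigma}2\big]-o(p)$.*

PROOF. Fix $j$. The cross-covariance operator is $-(1-\varepsilon)/(M-1)$ times the projection onto $e_j$. With $Z$ a standard Gaussian in $\mathbb R^d$, define

$$f_0(x)=\mathbb E[F_j(g)\mid g^{(j)}=x],\qquad f(x)=\mathbb Ef_0\big(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon Z\big).$$

Let $\Phi(\rho)=\mathbb E\prod_{u=1}^M(1-f(X_u))$, where the $X_u$ are standard Gaussians in $\mathbb R^d$ with cross-covariances $\rho I$. The miss probability for $j$ is $\Phi(\rho_0)$, where $\rho_0=-1/(M-1)$.

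First suppose that $\bar w_j\le2$. We have $\Phi(0)=(1-p\bar w_j)^M$. Gaussian integration by parts gives $|\mathbb E\nabla f|=\sqrt{1-\varepsilon}\,pa_j$. By (G1), for small $p$,

$$\rho_0\Phi'(0)=-\frac p2(1-\varepsilon)a_j^2(1-p\bar w_j)^{M-2}\ge-\frac{p\sigma_j}{2e},$$

because $a_j^2\le\bar w_j\sigma_j$ and $\bar w_j(1-p\bar w_j)^{M-2}\le(1+O(p))/e$.

The first two derivatives of $f$ are integrals of $f_0$ against linear and centered quadratic forms in $Z$. Since $0\le f_0\le1$, Hölder's inequality with exponents $10/9$ and $10$, together with (G3), gives $|\nabla f|+\|\nabla^2f\|_{HS}=O(f^{0.9})$.

Apply (G1) twice. For each $\ell\in\{2,3,4\}$, $\Phi''$ has $O(M^\ell)$ terms in which exactly $\ell$ users are differentiated. Each term is $O(\mathbb E\prod f(X_u)^{0.9})$, where the product is over those users. For $\rho\in[\rho_0,0]$ and $M\ge10$, fact (G4) with $q=10/9$ bounds this by $O(p^{0.9\ell})$. Thus $\rho_0^2\Phi''=O(p^{1.6})$.

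By Taylor's theorem and the convexity of $w\mapsto(1-pw)^M$,

$$\Phi(\rho_0)\ge(1-p)^M-(1-p)^{M-1}(\bar w_j-1)-\frac{p\sigma_j}{2e}-O(p^{1.6}).$$

This also holds for $\bar w_j>2$, where the right side is negative. Average over $j$, using $\langle\bar w_j\rangle=1$. □

### B.3 Completing the proof

Run Test I with probability $B/(B+1)$, and Test II otherwise. The terms in $\sigma$ cancel, so every rule has miss probability at least

$$\frac1e\Big[1-\Big(\frac32-\frac1{4B+4}\Big)p\Big]-o(p).$$

The completeness is at least $1-\varepsilon p$. Choose $\varepsilon$ small in terms of $\eta$, and then $p_0$ small. Lemma 1, Raghavendra's theorem and Theorem 1, each applied with error at most $p^2$, prove the theorem. □

## C. PROOF OF THEOREM 3

We analyze Algorithm 1 on clause allocation.

For two light pairs whose Gaussians have correlation $\rho$, the variables $H$ have covariance $\theta^2(e^{\lambda\rho}-1)$. In particular, the variances in (2) are computable. The remainders $H-H^\circ$ are uncorrelated with every $g_{uj}$, and their covariance satisfies

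$$0\le\theta^2(e^{\lambda\rho}-1-\lambda\rho)=O(\rho^2).\tag{5}$$

For light pairs $i$, coefficients $c_i\ge0$ and $r\ge2$, we also have

$$\Big\|\sum_ic_iH_i\Big\|_r=O\Big(\Big(\sum_{i,k}c_ic_k\max(\rho_{ik},0)\Big)^{1/2}\Big).\tag{6}$$

Indeed, the squared gradient of the sum is $\sum c_ic_k\rho_{ik}H_i'H_k'$, where the derivatives $H_i'$ are positive and have bounded moments. Drop the negative terms, then apply Minkowski's inequality and (G2).

For one user and $i\ne j$, the correlation of $g_{ui}$ and $g_{uj}$ is $-\sqrt{x_{ui}x_{uj}}$ if $B=1$, and $0$ otherwise. Hence $\|D_u\|_r=O(\sqrt p)$ and $\operatorname{Var}D_u^\circ=O(p)$. It follows that $I_{uj}=x_{uj}(1+O(p)+\sqrt p\,x_{uj})$.

### C.1 The budget

**Lemma 4.** *For small $p$, $\sum_jP_{uj}\le B$. If $|D_u|\le p^{1/3}$, then $P_{uj}\ge\varepsilon x_{uj}/2$ for all $j$.*

PROOF. For a light pair, $1-e^{-I}=x(1+O(p))$ and $H\ge-\theta$. For a heavy pair, $1-e^{-I}\ge x/2$ and $H=0$. This proves the second claim.

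For the first claim, fix $u$ and write $x_{uj}=pt_j$, so that $\langle t\rangle=1$. If $B\ge2$, then $\operatorname{Var}D_u=(Kp/B)\langle th^2\rangle$. If $B=1$, then $\sum_jh_j\xi_{uj}$ has variance $\langle th^2\rangle-\langle th\rangle^2\le\langle t(h-1)^2\rangle$. With (5), this gives

$$\operatorname{Var}D_u^\circ\le ap\langle t(h-1)^2\rangle+O(p^2),\qquad\operatorname{Var}D_u=\operatorname{Var}D_u^\circ+(K-a)p\langle th^2\rangle+O(p^2).$$

Let $\omega(x)=(x-1+e^{-x})/x^2$, which decreases from $1/2$ to $1/e$ on $[0,1]$. By concavity, $1-e^{-I}\le I-\omega(x)x^2+O(px^2)$. Put $b=a/2$ if $B\ge2$, and $b=2a$ if $B=1$. Substituting (2) and using $1-2h=(h-1)^2-h^2$, we get

$$\frac{\sum_jP_{uj}-B}{Bp}\le\kappa-\langle\Psi\rangle+O(p),\qquad\Psi=\big(\omega(pt)-O(\sqrt p)\big)t^2+\frac\gamma2th^2-bt(h-1)^2.$$

It suffices to show that $\Psi\ge(1+\gamma)(t-\frac12)-O(\sqrt p)$, because averaging then gives $\langle\Psi\rangle\ge\kappa+\varepsilon-O(\sqrt p)$.

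For a light pair, $t=h^2$. Up to $O(\sqrt p)$, the difference $\Psi-(1+\gamma)(t-\frac12)$ equals

$$(h-1)^2\Big[\frac{1+\gamma}2(h+1)^2-bh^2\Big].$$

If $B\ge2$, then $K\le B$, so $1+\gamma\ge2b$ and the bracket is nonnegative. If $B=1$, then $K\le1$, so $1+\gamma\ge b$. Also $(h+1)^2\ge2h^2$, because $h^2\le5.8<(1+\sqrt2)^2$. The bracket is again nonnegative.

For a heavy pair, $h=0$, and it is enough that $(\omega(pt)-O(\sqrt p))t\ge b+1+\gamma$. The right side is always at most $4<12/e$, which settles $t>12$. If $B=1$ and $5.8<t\le12$, the right side is at most $4\ln2<2.8$ and the left side is at least $2.9-o(1)$. □

### C.2 A log-normal inequality

**Lemma 5.** *Let $G$ be a standard Gaussian, $0\le t<1$ and $0\le\lambda\le2$. Then*

$$\mathbb E\exp\Big(-\frac{e^{\sqrt{\lambda t}\,G-\lambda t/2}}{1-t}\Big)\le\frac1e.$$

PROOF. It suffices to treat $\lambda=2$, since that case at $t'=\lambda t/2\le t$ implies the general one.

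Let $Y$ be Gaussian with mean $y=-t-\ln(1-t)$ and variance $2t$, and let $Z=e^Y$. The left side is $\phi(t)=\mathbb Ee^{-Z}$, and $\phi(0)=1/e$. For $t>0$, differentiating in the mean and the variance gives

$$\phi'(t)=\mathbb E[Z^2e^{-Z}]-\frac1{1-t}\mathbb E[Ze^{-Z}].$$

Let $\mathbb E_*$ denote expectation after reweighting by $Ze^{-Z}$, and put $\bar Z=\mathbb E_*Z$. We need $\bar Z\le1/(1-t)$.

The reweighted density of $Y$ is proportional to $\exp(-(Y-y)^2/(4t)+Y-e^Y)$. Its derivative integrates to zero, so $\mathbb E_*Y=y+2t(1-\bar Z)$. By (G5), every exponential tilt of this density has variance at most $2t$. So $\ln\mathbb E_*e^{rY}$ has second derivative at most $2t$ in $r$, and $\ln\bar Z\le\mathbb E_*Y+t$. Therefore

$$\ln\bar Z+2t(\bar Z-1)\le\ln\frac1{1-t},$$

which is impossible if $\bar Z>1/(1-t)$. □

### C.3 A single clause

Consider a sequence of instances with $p\to0$, and a short clause $(j,R)$ in each. Drop the subscript $j$ and ignore users with $x_u=0$. Let $\mathrm{Miss}$ be the probability that Step 2 does not cover the clause.

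Under the local distribution, let $S=\{u\in R:j\in A_u\}$, and define

$$y_{uv}=\Pr[u,v\in S],\qquad\mu=\sum_ux_u,\qquad\Delta=\mu-z=\mathbb E(|S|-1)_+.$$

For $u\ne v$, the correlation of $g_u$ and $g_v$ is $\rho_{uv}=y_{uv}/\sqrt{x_ux_v}-\sqrt{x_ux_v}$.

Order the users by nonincreasing $x_u$. Put $r_u=\max_{v<u}y_{uv}/x_u\in[0,1]$, with $r_u=0$ for the first user. Then

$$\sum_ux_ur_u\le\Delta,\qquad\sum_{v\ne u}y_{uv}\le\Delta,\qquad\rho_{uv}\le r_u\ \text{ for }v<u.\tag{7}$$

The first two are the bounds of Hunter [13] and Kounias [17]. The first holds because $x_ur_u$ is at most the probability that $u$ is in $S$ but is not its first element. The second sum equals $\mathbb E[\mathbf 1_{u\in S}(|S|-1)]$. The third follows from $x_v\ge x_u$. From the first two we obtain

$$\sum_{u\ne v}\sqrt{x_ux_v}\,y_{uv}\le\mu\Delta,\qquad\sum_{u\ne v}y_{uv}^2\le2\sum_ux_ur_u\sum_{v<u}y_{uv}\le2\Delta^2.\tag{8}$$

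Let $\mathcal G$ be the event that $|D_u|\le p^{1/3}$ and $|H_u|\le p^{-1/3}$ for all $u\in R$. Since $|R|\le p^{-4}$, Markov's inequality for 48th moments gives $\Pr[\mathcal G^c]=O(p^4)$. On $\mathcal G$, all $P_u$ lie in $[0,1]$. Thus

$$\mathrm{Miss}\le\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_u(1-P_u)\Big]+O(p^4).\tag{9}$$

**Lemma 6.** *If $\mu$ stays bounded, then $\mathrm{Miss}\le e^{-z-\varepsilon\Delta}+o(1)$.*

PROOF. Let $\Lambda_u=e^{\sqrt\lambda g_u-\lambda/2}$ for light users and $\Lambda_u=1$ for heavy users. Put $X=\sum_ux_u\Lambda_u$. On $\mathcal G$ we have $1-P_u\le\exp(-x_u(\varepsilon+\theta\Lambda_u-o(1)))$. By (9) and Jensen's inequality,

$$\mathrm{Miss}\le e^{-\varepsilon\mu}(\mathbb Ee^{-X})^\theta+o(1).$$

So it suffices to prove that $\mathbb Ee^{-X}\le e^{-z}+o(1)$.

Fix an integer $N$. Put the heavy users in class $0$. For $1\le i\le N$, put in class $i$ the light users with $r_u\in(\frac{i-1}N,\frac iN]$, where $r_u=0$ goes to class $1$. Let $X_i$ and $\mu_i$ be the contributions of class $i$ to $X$ and $\mu$, and let $z_i=(1-i/N)\mu_i$.

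By (7), $\sum_iz_i\ge z-\mu/N$. Discard the classes with $z_i<N^{-2}$, losing at most $2/N$. We claim that each remaining class satisfies

$$\mathbb Ee^{-X_i/z_i}\le1/e+o(1).\tag{10}$$

For $i=0$ this is immediate. For $i\ge1$, all correlations within the class are at most $t=i/N$, by (7). The function $e^{-X_i/z_i}$ has nonnegative mixed second derivatives in the $g_u$. By (G1), we may replace $g_u$ by $\sqrt t\,G+\sqrt{1-t}\,G_u$, with $G$ and the $G_u$ independent standard Gaussians. Given $G$, the variable $X_i$ then has mean $\mu_ie^{\sqrt{\lambda t}G-\lambda t/2}$. Its expected conditional variance is $O(\sum x_u^2)=O(p)$, the sum being over the class. Lemma 5 now gives (10).

Choose $0\le z_i'\le z_i$ on the remaining classes with sum $(z-(\mu+2)/N)_+$, which is at most $1$. Hölder's inequality gives

$$\mathbb Ee^{-X}\le\prod_i\big(\mathbb Ee^{-X_i/z_i}\big)^{z_i'}\le e^{-z+(\mu+2)/N}+o(1).$$

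Let $N\to\infty$. □

**Lemma 7.** *If $\mu\to1$ and $\Delta\to0$, then $-\ln\mathrm{Miss}\ge z+\kappa p-o(p)$.*

PROOF. Put $c_u=x_ue^{I_u}=x_u(1+O(x_u))$ and $U_u=c_u(H_u-D_u)$, so that $1-P_u=e^{-I_u}(1-U_u)$. Define

$$V=\sum_uc_uH_u,\qquad\bar D=\sum_uc_uD_u,\qquad U=V-\bar D,\qquad Q=\sum_{u\text{ light}}x_u^2=p\sum_ux_uh_u^2.$$

Let $V^\circ$ and $\bar D^\circ$ be the linear parts of $V$ and $\bar D$. We have $Q=O(p)$. By (6) and (8), both $\|V\|_3$ and $\|U\|_3$ are $O(\sqrt{p+\Delta})$.

**Expansion.** On $\mathcal G$, light users have $|U_u|=O(p^{2/3})$. So $\prod_u(1-U_u)\le e^{-Y}$, where

$$Y=U+\tfrac12(1-\sqrt p)\sum_{u\text{ light}}U_u^2.$$

The last sum has mean $KQ+o(p)$ and $L^3$ norm $O(p)$. On $\mathcal G$ we have $Y\ge-O(1)$, so $e^{-Y}\le1-Y+Y^2/2+O(|Y|^3)$. This upper bound is nonnegative everywhere, so we may integrate it over the whole space. By (9),

$$-\ln\mathrm{Miss}\ge\sum_uI_u+\tfrac12KQ-\tfrac12\operatorname{Var}U-o(p+\Delta).\tag{11}$$

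**Variances.** Use (8), the inequality $(\sum x_uh_u)^2\ge2\sum x_uh_u-1$, and $\mu\to1$. Summing over ordered pairs of distinct light users, we obtain

$$\sum c_uc_v\rho_{uv}\le\Delta+p\sum_ux_u(1-2h_u)+o(p+\Delta),\qquad\sum c_uc_v\rho_{uv}^2=O(\Delta^2+p^2).$$

With (5), this gives

$$\operatorname{Var}V\le KQ+a\Delta+ap\sum_ux_u(1-2h_u)+o(p+\Delta),$$

$$\operatorname{Var}V^\circ\le a\Delta+ap\sum_ux_u(h_u-1)^2+o(p+\Delta).$$

By Cauchy–Schwarz,

$$\operatorname{Var}\bar D\le\Big(\sum_uc_u\Big)\sum_uc_u\operatorname{Var}D_u\le\sum_ux_u\operatorname{Var}D_u+O\Big(p\sum_ux_u^2\Big)+o(p).$$

The same bound holds for $\bar D^\circ$, with $D_u^\circ$ in place of $D_u$.

**The cross term.** If $B\ge2$, different threads are independent. Hence $\operatorname{Cov}(V,\bar D)=\operatorname{Cov}(V,\frac1B\sum_uc_ux_uH_u)$, which is $O(p(p+\Delta))$ by (6) and (8). If $B=1$, the remainders have nonnegative covariances by (5), so

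$$-2\operatorname{Cov}(V,\bar D)\le-2\operatorname{Cov}(V^\circ,\bar D^\circ)\le\operatorname{Var}V^\circ+\operatorname{Var}\bar D^\circ.$$

**Cancellation.** Substitute these bounds and (2) into (11). The terms in $Q$, $h_u$, $\operatorname{Var}D_u$ and $\operatorname{Var}D_u^\circ$ cancel. The term $\sqrt p\sum x_u^2$ dominates $O(p\sum x_u^2)$. The coefficient of $-\Delta$ is $a/2$ if $B\ge2$, and $a$ if $B=1$. In both cases it is at most $\theta^2<1$. Therefore

$$-\ln\mathrm{Miss}\ge\mu+\kappa p-\theta^2\Delta-o(p+\Delta)\ge z+\kappa p-o(p).\qquad□$$

### C.4 Completing the proof

Let $\kappa'=\kappa-\varepsilon>0$ and $\alpha=1-e^{-1-\kappa'p}$. We claim that, for all small $p$, every short clause satisfies $\mathrm{Miss}\le1-\alpha z$.

Otherwise there is a sequence of counterexamples with $p\to0$. Pass to a subsequence on which $z$ converges and $\mu$ converges in $[0,\infty]$. If $\mu\to\infty$, then Lemma 4 and (9) give $\mathrm{Miss}\to0$, a contradiction.

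So Lemma 6 applies, and the limits satisfy $e^{-z-\varepsilon\Delta}\ge1-(1-1/e)z$. On $[0,1]$ we have $e^{-z}\le1-(1-1/e)z$, with equality only at the endpoints. Hence $\Delta\to0$, and $\mu$ tends to $0$ or $1$.

- If $\mu\to1$, Lemma 7 eventually gives $\mathrm{Miss}\le e^{-z-\kappa'p}\le e^{-(1+\kappa'p)z}\le1-\alpha z$.
- If $\mu\to0$, put $\Sigma=\sum_uP_u$. Then $\mathbb E\Sigma=(1-o(1))\mu$ and $\|\Sigma\|_2=O(\mu)$. By inclusion–exclusion and Cauchy–Schwarz, $1-\mathrm{Miss}\ge\mathbb E[\mathbf 1_{\mathcal G}(\Sigma-\Sigma^2/2)]\ge(1-o(1))\mu\ge\alpha z$.

Both cases are contradictions, which proves the claim.

Step 4 keeps a covered clause covered with probability at least $1-p^2$. It also covers each long clause with probability at least $1-(1-p^3)^{p^{-4}}\ge\alpha$. So the ratio is at least $(1-p^2)\alpha=1-1/e+\kappa'p/e-O(p^2)$. As $\varepsilon\to0$, we have $\kappa'\to\kappa_B$ uniformly in $B$. Theorem 1 finishes the proof. □

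## D. PROOF OF THEOREM 4

Write $\alpha=\alpha_{\rm LP}(p)$. The maximum in (1) is attained, by upper semicontinuity. The endpoints $c=0$ and $c=1$ give $p$ and $1-1/e$, both smaller than $1-(1-p)^{1/p}$. So a maximizer $c$ lies in $(0,1)$, and taking $k=1$ shows that $\alpha<1$.

Use one Gaussian vector $\mathbf G$ for all threads. For small $\varepsilon>0$, define

$$\ell_\varepsilon(x)=p+(c+\varepsilon^3)(x-p),\qquad\xi'_{uj}=\xi_{uj}\,\mathbf 1\big[\max_i|\xi_{ui}|\le\varepsilon^{-1/2}\big].$$

Given $\mathbf G$, draw the sidebars independently with marginals $\ell_\varepsilon(x_{uj})+\varepsilon\xi'_{uj}$. These sum to $B$. For small $\varepsilon$ they lie in $[b,1]$, where $b=(1-c)p/2$. Choose $k_0$ with $1-(1-b)^{k_0}>\alpha$. This handles the long clauses.

A clause with one user has $z=x_u$. It is covered with probability $\ell_\varepsilon(z)\ge\ell_\varepsilon(1)z$, and $\ell_\varepsilon(1)>\ell_0(1)\ge\alpha$.

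Now let $2\le k=|R|\le k_0$, and use the notation $x_u,y_{uv},\mu$ of Section C.3. The $\xi'_u$ have mean zero by symmetry and have bounded moments. Their covariances tend uniformly to those of the $\xi_u$ as $\varepsilon\to0$. So the probability of covering the clause is $\alpha z+G_0+\varepsilon^2G_2+o(\varepsilon^2)$, uniformly over the clauses, where

$$G_0=1-\prod_u(1-\ell_0(x_u))-\alpha z,\qquad G_2=\sum_{u<v}(x_ux_v-y_{uv})\prod_{u'\ne u,v}(1-\ell_0(x_{u'})).$$

Both are continuous functions on the compact simplex of local distributions.

Let $f(\mu)=1-(1-(1-c)p-c\mu/k)^k$. This function is concave and strictly increasing on $[0,k]$, with $f(0)>0$ and $f(1)\ge\alpha$. By the AM–GM inequality and $z\le\min(1,\mu)$,

$$G_0\ge f(\mu)-\alpha z\ge f(z)-\alpha z\ge(1-z)f(0)\ge0.$$

If $G_0=0$, then $\mu=z=1$ and all $x_u=1/k$. The local distribution then covers the clause exactly once. So $y_{uv}=0$ for $u\ne v$, and $G_2>0$.

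By compactness, $G_2$ is bounded below by a positive constant on an open neighborhood of the zero set of $G_0$. Outside that neighborhood, $G_0$ is bounded below by a positive constant. Hence, for a small fixed $\varepsilon$, the covering probability exceeds $\alpha z$ by a positive constant for all $2\le k\le k_0$.

Every clause is therefore covered with probability at least $(\alpha+2\eta)z$, for some $\eta>0$ that depends only on $m$ and $B$. Theorem 1 finishes the proof. □
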